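# THE INDUCTIVE BIAS OF DEEP RESIDUAL ReLU NETWORKS ON ORTHOGONALLY SEPARABLE DATA

Claude

*Autonomous unpublished manuscript*

We determine what a residual ReLU network of any depth learns when gradient flow trains it on orthogonally separable data from a small initialisation. Under a condition on the initial weights that fails with probability exponentially small in the width, every normalised weight matrix converges to a matrix of rank at most two. The first-layer neurons align with the max-margin directions of the two classes, and the limit globally maximises the margin of the corresponding network without skip connections. This extends the two-layer theorem of Phuong & Lampert (2021) to all depths and proves their conjecture on residual networks for gradient flow.

The proof uses a change of signs that turns training into a cooperative system. We show that the network stays close to the invariant cone of this system until its margin is almost optimal, and that an almost optimal margin forces convergence to an optimal one.

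## 1 INTRODUCTION

A neural network can usually fit its training set in many ways, and the training algorithm decides among them. For linear predictors and deep linear networks, gradient flow is known to select the max-margin classifier (Soudry et al., 2018; Ji & Telgarsky, 2019). For deep nonlinear networks, the general theorems start from a time at which the data are already fitted, and identify the limit only as a stationary point of a nonconvex margin problem.

Phuong & Lampert (2021) identified the limit explicitly for two-layer ReLU networks on orthogonally separable data: the neurons align with the max-margin vector of either the positive or the negative class. Later work established global optimality of this limit, quantified the early phase, and treated several classes, always with one hidden layer (see Section 5). Phuong & Lampert (2021, Section 5.2) also trained a deeper residual network and observed rank-two weight matrices. They conjectured that its first layer again finds the two max-margin directions, and left the directions in the intermediate layers open.

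We settle both questions for their architecture. Specifically, we

- prove that at every depth the normalised weights converge to two disjoint rank-one chains, one per class, which start from the two max-margin directions,

- compute the scale of each chain, the limiting features in each layer, and the limiting classifier, which turns out not to depend on the depth,

- cover every orthogonally separable dataset and every solution of the gradient flow, without assuming generic data, spanning support examples, or balanced weights.

Depth creates a difficulty that two-layer networks do not have. The residual weights mix the neurons, so an inactive neuron can be revived and its output weight can change sign. Moreover, one class may be learnt long before the other, which gives small errors a long time to grow. Our main technical contribution is Lemma 2: from an initialisation of size $\lambda$, all weights of the wrong sign have size at most $\lambda^{1-o(1)}$ until well after both classes have been learnt.

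## 2 SETTING AND ASSUMPTIONS

The training set consists of pairs $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, and both labels occur. We write $\rho(u)=\max\{u,0\}$ and $(u)_-=\max\{-u,0\}$, applied entrywise.

**Orthogonally separable data.** With $K_{ik}\triangleq y_iy_k\,\mathbf x_i^\mathsf T\mathbf x_k$, we assume

$$K_{ik}\ge0\ \text{ for all } i,k,\qquad K_{ik}>0\ \text{ if } y_i=y_k. \tag{1}$$

**Residual ReLU networks.** A network of depth $L\ge2$ and width $p\ge2$ has parameters $\boldsymbol\theta=(\mathbf W_1,\dots,\mathbf W_{L-1},\mathbf a)$, where $\mathbf W_1\in\mathbb R^{p\times d}$, $\mathbf W_l\in\mathbb R^{p\times p}$ for $l\geq2$, and $\mathbf a\in\mathbb R^p$. It computes

$$f^1_{\boldsymbol\theta}(\mathbf x)=\mathbf W_1\mathbf x,\qquad f^l_{\boldsymbol\theta}=f^{l-1}_{\boldsymbol\theta}+\mathbf W_l\,\rho(f^{l-1}_{\boldsymbol\theta})\quad(2\le l\le L-1),\qquad f_{\boldsymbol\theta}=\mathbf a^\mathsf T\rho(f^{L-1}_{\boldsymbol\theta}). \tag{2}$$

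This is the model in eq. (30) of Phuong & Lampert (2021). For $L=2$ it is the usual two-layer network. The rows of $\mathbf W_1$ are denoted $\mathbf w_j$. 'Neuron $j$' means the $j$-th coordinate of all hidden layers together.

**Cross-entropy loss.** The objective is

$$\ell(\boldsymbol\theta)\triangleq\sum_{i=1}^n\psi(q_i),\qquad q_i\triangleq y_if_{\boldsymbol\theta}(\mathbf x_i),\qquad \psi(q)\triangleq\log(1+e^{-q}). \tag{3}$$

We put $g_i\triangleq-\psi'(q_i)=1-e^{-\psi(q_i)}\in(0,1)$.

**Gradient flow training.** A trajectory is any locally absolutely continuous curve satisfying

$$\dot{\boldsymbol\theta}(t)\in-\partial\ell(\boldsymbol\theta(t))\qquad\text{for almost all }t\ge0, \tag{4}$$

where $\partial$ is the Clarke subdifferential. Uniqueness is not assumed.

**Near-zero initialisation.** We take $\boldsymbol\theta(0)=\lambda\boldsymbol\theta_0$, with one small scale $\lambda>0$ for all layers. The only requirement on $\boldsymbol\theta_0$ is that each class has a seed. Let $G(\mathbf w)\triangleq\sum_iy_i\rho(\mathbf w^\mathsf T\mathbf x_i)$.

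**Definition 1** (Seed). *Neuron $j$ of $\boldsymbol\theta_0$ is a* seed *for the class $y\in\{\pm1\}$ if $ya_j>0$, if $\mathbf w_j^\mathsf T\mathbf x_i>0$ for some $i$ with $y_i=y$, and if at least one of $|a_j|\ge\|\mathbf w_j\|$ and $yG(\mathbf w_j)>0$ holds.*

## 3 MAIN RESULT

The max-margin vectors of the two classes are

$$\mathbf w_\pm\triangleq\arg\min_{\mathbf w}\|\mathbf w\|^2\quad\text{subject to}\quad\mathbf w^\mathsf T\mathbf x_i\ge1\ \text{ whenever } y_i=\pm1. \tag{5}$$

Write $\bar{\mathbf w}_\pm\triangleq\mathbf w_\pm/\|\mathbf w_\pm\|$ and $\beta_\pm\triangleq\|\mathbf w_\pm\|^{1/L}$.

**Definition 2** (Pair of chains). *A parameter vector is a* pair of chains *if there are unit vectors $\mathbf u_l,\mathbf z_l\in\mathbb R^p_+$, $l\in[L-1]$, such that $\mathbf u_l$ and $\mathbf z_l$ have disjoint supports and*

$$\begin{aligned}\mathbf W_1&=\beta_+\mathbf u_1\bar{\mathbf w}_+^\mathsf T+\beta_-\mathbf z_1\bar{\mathbf w}_-^\mathsf T,\\ \mathbf W_l&=\beta_+\mathbf u_l\mathbf u_{l-1}^\mathsf T+\beta_-\mathbf z_l\mathbf z_{l-1}^\mathsf T\qquad(2\le l\le L-1),\\ \mathbf a&=\beta_+\mathbf u_{L-1}-\beta_-\mathbf z_{L-1}.\end{aligned} \tag{6}$$

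Let $F_{\boldsymbol\theta}(\mathbf x)\triangleq\mathbf a^\mathsf T\rho(\mathbf W_{L-1}\cdots\rho(\mathbf W_1\mathbf x))$ be the network without skip connections. It is the leading part of $f_{\boldsymbol\theta}$ at large weights. Its max-margin problem is

$$\min\|\boldsymbol\theta\|^2\quad\text{subject to}\quad y_iF_{\boldsymbol\theta}(\mathbf x_i)\ge1,\quad i\in[n]. \tag{7}$$

**Theorem 1.** *Consider an orthogonally separable dataset and a network (2) of any depth $L\ge2$ and width $p\ge 2$. Let $\boldsymbol\theta_0$ contain a seed for each class. Then there is $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0]$, every gradient flow trajectory from $\lambda\boldsymbol\theta_0$ satisfies*

$$\frac{\boldsymbol\theta(t)}{(\log t)^{1/L}}\to\boldsymbol\theta^*\qquad\text{as }t\to\infty, \tag{8}$$

*where $\boldsymbol\theta^*$ is a pair of chains and a global minimiser of (7).*

Thus every nonzero row of the limiting first layer is a positive multiple of $\mathbf w_+$ or $\mathbf w_-$. Each intermediate matrix has a limit of rank exactly two, with singular values $\beta_+$ and $\beta_-$. Its nonzero rows point along $\mathbf u_{l-1}$ or $\mathbf z_{l-1}$. By the next corollary, these are the directions onto which the preceding layer collapses the two classes.

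**Corollary 1.** *Under the conditions of Theorem 1, for all $\mathbf x\in\mathbb R^d$ and $l\in[L-1]$,*

$$\frac{\rho(f^l_{\boldsymbol\theta(t)}(\mathbf x))}{(\log t)^{l/L}}\to\beta_+^l\,\rho(\bar{\mathbf w}_+^\mathsf T\mathbf x)\,\mathbf u_l+\beta_-^l\,\rho(\bar{\mathbf w}_-^\mathsf T\mathbf x)\,\mathbf z_l,\qquad\frac{f_{\boldsymbol\theta(t)}(\mathbf x)}{\log t}\to\rho(\mathbf w_+^\mathsf T\mathbf x)-\rho(\mathbf w_-^\mathsf T\mathbf x). \tag{9}$$

Random initialisation supplies the seeds.

**Corollary 2.** *Let the pairs $(a_j,\mathbf w_j)$ of $\boldsymbol\theta_0$ be independent. Suppose that $\mathbf w_j$ has a uniformly distributed direction and that $a_j\neq0$ has a uniform sign independent of $\mathbf w_j$. The other weights are arbitrary. Then Theorem 1 applies with probability at least $1-2(1-c)^p$, where $c>0$ depends only on the data. If also $|a_j|\ge\|\mathbf w_j\|$ for all $j$, the probability is at least $1-2(3/4)^p+2^{-p}$.*

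The first bound covers independent Gaussian weights, and the second covers balanced weights.

### 3.1 DISCUSSION OF ASSUMPTIONS

For $L=2$, eq. (8) gives the conclusion of Phuong & Lampert (2021, Theorem 1), with both groups of neurons present and their sizes determined. Their assumptions of balancedness, generic data and spanning support examples are not needed at any depth.

Their theorem holds with the larger probability $1-2^{-p}$ because it allows one class to remain unlearnt. We make no claim about that event. For learning both classes, the second bound of Corollary 2 is sharp. To see this, take $L=2$, balanced weights, and two orthogonal examples with opposite labels. No $a_j$ changes sign, and a strictly negative value of $\mathbf w_j^\mathsf T\mathbf x_i$ stays constant. So, almost surely, a class without a seed is never classified correctly. Both classes have seeds with probability exactly $1-2(3/4)^p+2^{-p}$.

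Our proof does rely on the small initialisation and on the skip connections, which make the network resemble a two-layer network near the origin. The threshold $\lambda_0$ depends on the data and on $\boldsymbol\theta_0$, and we do not estimate it.

## 4 PROOF SKETCH

This section states five lemmas and deduces the theorem. Their full proofs are in Appendix B.

We use the scales

$$R\triangleq\log\log(1/\lambda),\qquad T\triangleq\log^2(1/\lambda)=e^{2R}.$$

Let $T_1$ be the smaller of $T$ and the first time at which $\|\boldsymbol\theta\|=R$. The letters $C,c$ denote positive constants that may depend on the data, $L$, $p$ and $\boldsymbol\theta_0$, but not on $\lambda$, the time, or the trajectory. The letter $P$ denotes a quantity of the form $R^C$, and $\tilde O(x)$ denotes a quantity of norm at most $e^Px$. All of these may change from line to line. Note that $e^P=\lambda^{-o(1)}$ and $T=\tilde O(1)$. Lemmas 1–4 assume the setting of Theorem 1, with $\lambda$ sufficiently small.

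### 4.1 Growth of the seeds

In the first phase, each seed gains a fixed power of $1/\lambda$. It then exceeds all the $\tilde O(\lambda)$ errors that appear later.

**Lemma 1.** *There are a constant $\kappa>0$ and a time $t_\lambda\le\log(1/\lambda)$ such that $\|\boldsymbol\theta\|\le\lambda^{9/10}$ on $[0,t_\lambda]$, and every seed $j$ for a class $y$ satisfies $ya_j(t_\lambda)\ge\lambda^{1-\kappa}$.*

### 4.2 Orthogonal separability: An almost invariant cone

Given an assignment $\mathbf s\in\{\pm1\}^p$ of neurons to classes, define the *signed weights*

$$\tilde w_{ji}\triangleq s_jy_i\,\mathbf w_j^\mathsf T\mathbf x_i,\qquad\tilde W_l[j,k]\triangleq s_js_kW_l[j,k]\quad(2\le l\le L-1),\qquad\tilde a_j\triangleq s_ja_j. \tag{10}$$

**Definition 3** (Defect). *The* defect *$Q_{\mathbf s}$ is the sum of the negative parts of all signed weights.*

By (1), the velocity of each signed weight is a polynomial in the signed weights with nonnegative, time-dependent coefficients (eqs. (15) and (16) below). The cone $\{Q_{\mathbf s}=0\}$ is therefore invariant, as in a cooperative system. A random initialisation has a defect of order $\lambda$, comparable to the weights themselves. The next lemma shows that the defect hardly increases while the weights grow by a factor of more than $1/\lambda$.

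**Lemma 2.** *There is an assignment $\mathbf s$ such that $Q_{\mathbf s}=\tilde O(\lambda)$ throughout $[0,T_1]$.*

Fix this assignment. For a class $y$, let $J=\{j:s_j=y\}$ and define a deep linear network $\mathbf V$ by

$$\mathbf V_1\triangleq\mathbf W_1[J,:],\qquad\mathbf V_l\triangleq\mathbf I+\mathbf W_l[J,J]\quad(2\le l\le L-1),\qquad\mathbf V_L\triangleq y\,\mathbf a[J]^\mathsf T.$$

Its outputs and loss on class $y$ are $\hat q_i\triangleq\mathbf V_L\cdots\mathbf V_1\mathbf x_i$ and $\hat\ell\triangleq\sum_{i:y_i=y}\psi(\hat q_i)$. By Lemmas 1 and 2, $J$ contains every seed for $y$.

**Lemma 3.** *For each class $y$, the following hold on $[0,T_1]$.*

*(a) If $s_j\ne s_k$ and $l\geq 2$, then $W_l[j,k]=\tilde O(\lambda)$.*

*(b) If $y_i=y$, then $\hat q_i=q_i+\tilde O(\lambda)$ and $\hat q_i\ge-\tilde O(\lambda)$.*

*(c) $\dot{\mathbf V}=-\nabla\hat\ell(\mathbf V)+\mathbf E$, where $\int_0^{T_1}\|\mathbf E\|\,dt=\tilde O(\lambda)$.*

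*(d) If $s_j=y_i=y$, then $\dot{\tilde a}_j\ge g_i|a_j|/P-\tilde O(\lambda)$.*

### 4.3 Convergence to the maximum margin

Lemma C.1 shows that the minimisers of (7) are exactly the pairs of chains. In particular,

$$\gamma^*\triangleq\max_{\|\boldsymbol\theta\|=1}\min_iy_iF_{\boldsymbol\theta}(\mathbf x_i)=\big(L(\beta_+^2+\beta_-^2)\big)^{-L/2}. \tag{11}$$

The approximation by two linear networks lasts long enough for the margin to approach this value.

**Lemma 4.** *We have $T_1=T$. Moreover, as $\lambda\to0$,*

$$\min_iq_i(T)\ge\log T-C,\qquad\|\boldsymbol\theta(T)\|^L\le(1+o(1))\,\frac{\log T}{\gamma^*}.$$

After time $T$ we need no information about signs or activation patterns.

**Lemma 5.** *There are $r_1,\nu_1>0$, depending only on the data, $L$ and $p$, with the following property. If a trajectory satisfies $\|\boldsymbol\theta\|\ge r_1$ and $\min_iq_i\ge(\gamma^*-\nu_1)\|\boldsymbol\theta\|^L$ at some time, then $\boldsymbol\theta(t)/(\log t)^{1/L}$ converges to a global minimiser of (7).*

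### 4.4 Proof of Theorem 1

By Lemma 4, $\min_iq_i(T)\to\infty$ as $\lambda\to0$, and hence $\|\boldsymbol\theta(T)\|\to\infty$. The same lemma gives $\min_iq_i(T)\ge(\gamma^*-o(1))\|\boldsymbol\theta(T)\|^L$. Both estimates are uniform over the trajectories from $\lambda\boldsymbol\theta_0$. So for all sufficiently small $\lambda$, each of these trajectories meets the hypothesis of Lemma 5 at time $T$. This proves (8) for some global minimiser $\boldsymbol\theta^*$ of (7). By Lemma C.1, $\boldsymbol\theta^*$ is a pair of chains. $\square$

## 5 RELATED WORK

The closest results concern two-layer networks on orthogonally separable data. Phuong & Lampert (2021) introduced the setting, building on the early-phase analysis of Maennel et al. (2018), from which the function $G$ comes. We borrow their plan of reducing the ReLU network to two linear networks, and our cone generalises the monotonicity in their Lemma B.1. Wang & Pilanci (2022) and Lyu et al. (2021, Appendix H) show that the two-layer limit has globally maximal margin. Min et al. (2024) give explicit bounds on the initialisation scale and the alignment time, which we do not attempt. Min et al. (2025) obtain neural collapse for two or more classes, including the relative sizes of the groups of neurons.

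For deep networks that already fit the data, Lyu & Li (2020) and Ji & Telgarsky (2020) prove convergence in direction to a KKT point in the homogeneous case. Such a point need not be even locally optimal (Vardi et al., 2022). Cai et al. (2025) extend directional convergence to nearly homogeneous models, including residual networks, once the loss is sufficiently small. Their KKT statement requires continuous differentiability. The proof of Lemma 5 adapts tools from this line of work: the smoothed margin of Lyu & Li, the lower-order offset of Cai et al., and the use of a Kurdyka–Łojasiewicz inequality by Ji & Telgarsky. Lemma 4 uses the alignment of layers found by Ji & Telgarsky (2019). The conservation laws go back to Arora et al. (2018) and Du et al. (2018).

Low-rank structure in deep ReLU networks has also been studied from other angles. Timor et al. (2023) bound the stable rank of norm minimisers. Súkeník et al. (2023) prove that deep neural collapse is optimal for two classes when the first features are unconstrained. Lemma C.1 is a statement of the same kind with the inputs fixed. Zhang et al. (2025) observe rank-one and rank-two weights in deep bias-free networks, and Bantzis et al. (2025) find a low-rank bias in the first escape from the origin. These works do not follow training from a random initialisation to its limit.

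## 6 CONCLUSION

On orthogonally separable data, deep residual ReLU networks trained from a small initialisation learn the same classifier as two-layer networks. They implement it by two disjoint rank-one chains, which form a solution of globally maximal margin.

The proof never requires the activation pattern to become constant. Approximate control of signs over a finite time is enough, because the margin then takes over. Rates of convergence, discrete step sizes, and training without skip connections are not covered by this argument.

## A BASIC LEMMAS

Relations involving time derivatives are understood almost everywhere. 'Definable' refers to the real field with the exponential function, which is o-minimal (Wilkie, 1996). The loss $\ell$ is definable and locally Lipschitz. We use two published results.

**Chain rule** (Davis et al., 2020, Theorem 5.8). If $\Phi$ is locally Lipschitz and definable, and $\boldsymbol\theta$ is absolutely continuous, then for almost all $t$ we have $\frac{d}{dt}\Phi(\boldsymbol\theta)=\langle\boldsymbol\xi,\dot{\boldsymbol\theta}\rangle$ for every $\boldsymbol\xi\in\partial\Phi(\boldsymbol\theta)$. In particular $\dot\ell=-\|\dot{\boldsymbol\theta}\|^2$ along (4), so trajectories cannot blow up in finite time.

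**Kurdyka–Łojasiewicz inequality** (Bolte et al., 2007, Theorem 11). Let $\Phi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and definable, and let $\mathcal U$ be bounded and definable. There are $\nu>0$ and a continuous increasing function $\varphi$ on $[0,\nu)$, of class $C^1$ on $(0,\nu)$ and with $\varphi(0)=0$, such that $\varphi'(\Phi(\mathbf v))\|\boldsymbol\xi\|\ge1$ whenever $\mathbf v\in\mathcal U$, $0<\Phi(\mathbf v)<\nu$ and $\boldsymbol\xi\in\partial\Phi(\mathbf v)$.

We also record a scaling identity. Let $f_{\boldsymbol\theta;\tau}$ be the network with every skip connection multiplied by $\tau$, so that $f_{\boldsymbol\theta;0}=F_{\boldsymbol\theta}$. Induction on $l$ gives, for $r>0$,

$$f^l_{r\boldsymbol\theta}=r^lf^l_{\boldsymbol\theta;1/r},\qquad f_{r\boldsymbol\theta}=r^Lf_{\boldsymbol\theta;1/r}. \tag{12}$$

### A.1 TRAINING DYNAMICS

A *gated example* $e$ is an example $i$ together with gates $\sigma^l_{ej}\in\{0,1\}$, for $l\in[L-1]$ and $j\in[p]$. We write $e\sim i$, and let $e$ stand for $i$ in $\mathbf x_e$, $y_e$, $K_{ke}$ and $\tilde w_{je}$. Put $\mathbf f^l_e=f^l_{\boldsymbol\theta}(\mathbf x_e)$, $\mathbf h^l_e=\rho(\mathbf f^l_e)$ and $\mathbf D^l_e=\operatorname{diag}(\sigma^l_{ej})_j$.

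Call $e$ *admissible* if $\mathbf D^l_e\mathbf f^l_e=\mathbf h^l_e$ for all $l$. Let $q_e$ be the polynomial in $\boldsymbol\theta$ obtained from $q_i$ by replacing the ReLUs with the matrices $\mathbf D_e^l$. The backpropagated signals are

$$\boldsymbol\delta^{L-1}_e=\mathbf D^{L-1}_e\mathbf a,\qquad\boldsymbol\delta^{l-1}_e=\boldsymbol\delta^l_e+\mathbf D^{l-1}_e\mathbf W_l^\mathsf T\boldsymbol\delta^l_e. \tag{13}$$

**Lemma A.1.** *Every element of $-\partial\ell(\boldsymbol\theta)$ equals $\sum_eg_e\nabla q_e$ for some $g_e\ge0$ that vanish unless $e$ is admissible and satisfy $\sum_{e\sim i}g_e=g_i$. Hence, with measurable $g_e(t)$,*

$$\dot{\mathbf W}_1=\sum_eg_ey_e\boldsymbol\delta^1_e\mathbf x_e^\mathsf T,\qquad\dot{\mathbf W}_l=\sum_eg_ey_e\boldsymbol\delta^l_e(\mathbf h^{l-1}_e)^\mathsf T,\qquad\dot{\mathbf a}=\sum_eg_ey_e\mathbf h^{L-1}_e. \tag{14}$$

*Proof.* Choose one $e_i\sim i$ for each $i$. The smooth function $\sum_i\psi(q_{e_i})$ equals $\ell$ on the closed set where all $e_i$ are admissible, so their gradients agree almost everywhere on that set. Finitely many such sets cover the parameter space. The Clarke subdifferential is the convex hull of limits of gradients taken outside any given null set (Clarke, 1983, Theorem 2.5.1). This gives the representation. Choosing $(g_e)$ of least norm makes it measurable in time. $\square$

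From now on, $e$ ranges over admissible gated examples. Define

$$\mathrm{in}_j^2\triangleq\|\mathbf w_j\|^2+\sum_{l=2}^{L-1}\|\mathbf W_l[j,:]\|^2,\qquad\mathrm{out}_j^2\triangleq a_j^2+\sum_{l=2}^{L-1}\|\mathbf W_l[:,j]\|^2,\qquad N_j\triangleq\mathrm{in}_j+\mathrm{out}_j.$$

**Lemma A.2.** *The difference $\mathrm{in}_j^2-\mathrm{out}_j^2$ is constant in time. In particular, $|\mathrm{in}_j-\mathrm{out}_j|\le C\lambda$.*

*Proof.* We have $(\mathbf W_l\mathbf h_e^{l-1})_j=f^l_{ej}-f^{l-1}_{ej}$ and $(\mathbf W_l^\mathsf T\boldsymbol\delta^l_e)_jh^{l-1}_{ej}=(\delta^{l-1}_{ej}-\delta^l_{ej})f^{l-1}_{ej}$. By (14), both squares therefore have derivative

$$2\sum_eg_ey_e\Big(\sum_{l=1}^{L-1}\delta^l_{ej}f^l_{ej}-\sum_{l=2}^{L-1}\delta^l_{ej}f^{l-1}_{ej}\Big).\qquad\square$$

### A.2 LEMMAS ABOUT SIGNED WEIGHTS

For an assignment $\mathbf s$, let $\tilde f^l_{ej}=s_jy_ef^l_{ej}$, $\tilde h^l_{ej}=s_jy_eh^l_{ej}=\sigma^l_{ej}\tilde f^l_{ej}$ and $\tilde\delta^l_{ej}=s_j\delta^l_{ej}$. Then (2) and (13) become

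$$\begin{aligned}\tilde f^l_{ej}&=\tilde w_{je}+\sum_{m=2}^l\sum_k\tilde W_m[j,k]\,\tilde h^{m-1}_{ek},\\ \tilde\delta^l_{ej}&=\sigma^{L-1}_{ej}\tilde a_j+\sum_{m=l+1}^{L-1}\sigma^{m-1}_{ej}\sum_k\tilde W_m[k,j]\,\tilde\delta^m_{ek},\end{aligned} \tag{15}$$

and (14) becomes

$$\dot{\tilde w}_{ji}=\sum_eg_eK_{ie}\tilde\delta^1_{ej},\qquad\dot{\tilde W}_l[j,k]=\sum_eg_e\tilde\delta^l_{ej}\tilde h^{l-1}_{ek},\qquad\dot{\tilde a}_j=\sum_eg_e\tilde h^{L-1}_{ej}. \tag{16}$$

The following quantities do not depend on $\mathbf s$:

$$M_e\triangleq\max_l\|\mathbf h^l_e\|+\max_l\|\boldsymbol\delta^l_e\|,\qquad\mu\triangleq\sum_eg_eM_e,$$

$$c_j\triangleq\lambda+\Big(\sum_{l=2}^{L-1}\|\mathbf W_l[:,j]\|^2\Big)^{1/2},\qquad I_{ji}(t)\triangleq\int_0^t\sum_{e\sim i}g_e\max_l|\delta^l_{ej}|\,dt'.$$

Errors will grow at a rate proportional to $\mu$. Part (d) below shows that $\int\mu$ is much smaller than the length $T$ of the time interval.

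**Lemma A.3.** *For small $\lambda$ and any assignment $\mathbf s$, the following hold on $[0,T_1]$.*

*(a) $M_e\le P$ and $|f^l_{ej}|+|\delta^l_{ej}|\le PN_j$.*

*(b) $N_j\le C(|a_j|+c_j)$ and $|\dot c_j|\le P\mu\,(|a_j|+c_j)$.*

*(c) All $\tilde f^l_{ej}$, $\tilde h^l_{ej}$ and $\tilde\delta^l_{ej}$ are at least $-PQ_{\mathbf s}$. Moreover,*

$$\tilde f^l_{ej}\ge\tilde w_{je}-PQ_{\mathbf s},\qquad\tilde\delta^1_{ej}\ge\max_l|\delta^l_{ej}|-PQ_{\mathbf s},\qquad\tilde h^{L-1}_{ej}\ge\max_lh^l_{ej}-PQ_{\mathbf s}.$$

*(d) If $Q_{\mathbf s}\le H$ on $[0,t]$, where $\lambda\le H\le\lambda^{2/3}$, then*

$$\sum_kK_{ik}I_{jk}(t)\le\tilde w_{ji}(t)+\tilde O(H),\qquad\int_0^t\mu\le P.$$

*Proof.* Part (a) follows from (15) and $\|\boldsymbol\theta\|\le R$. The first bound in (b) follows from Lemma A.2. For the second, (14) gives $\|\dot{\mathbf W}_l[:,j]\|\le\sum_eg_eM_eh^{l-1}_{ej}\le P\mu N_j$.

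For (c), consider $\tilde f^l_{ej}$, $\tilde h^l_{ej}$, $\tilde\delta^l_{ej}$ and the increments $\tilde f^l_{ej}-\tilde f^{l-1}_{ej}$, $\tilde\delta^{l-1}_{ej}-\tilde\delta^l_{ej}$. By (15), each is a sum of at most $C$ products of at most $L$ signed weights. A negative product has a negative factor, so each is at least $-PQ_{\mathbf s}$. This gives all claims except the last. If $s_j=y_e$, then $\tilde h^l_{ej}=h^l_{ej}=\rho(\tilde f^l_{ej})$, and the last claim follows from the bound on the increments. Otherwise $h^l_{ej}=(\tilde f^l_{ej})_-\le PQ_{\mathbf s}$, and it follows again.

For (d), insert (c) into the first equation of (16) and integrate. This gives the first bound, and hence $I_{ji}(t)\le P$ because $K_{ii}>0$. The third equation of (16) likewise gives $\int_0^t\sum_eg_e\max_lh^l_{ej}\le P$. Summing over $i$ and $j$ bounds $\int_0^t\mu$. $\square$

## B PROOFS OF MAIN RESULTS

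### Proof of Lemma 1

While $\|\boldsymbol\theta\|\le1$, eq. (14) gives $\|\dot{\boldsymbol\theta}\|\le C\|\boldsymbol\theta\|$. So $\|\boldsymbol\theta\|\le\lambda^{9/10}$ up to the time $t_\lambda=\kappa_0\log(1/\lambda)$, for a small constant $\kappa_0\in(0,1)$. On this interval,

$$f^l_{ej}=\mathbf w_j^\mathsf T\mathbf x_e+O(\lambda^{9/5}),\qquad\delta^1_{ej}=\sigma^{L-1}_{ej}a_j+O(\lambda^{9/5}),\qquad g_i=\tfrac12+O(\lambda^{9/5}).$$

Substituting in (14) gives

$$\dot a_j=\tfrac12G(\mathbf w_j)+O(\lambda^{9/5}),\qquad\tfrac{d}{dt}\big(a_j^2-\|\mathbf w_j\|^2\big)=O(\lambda^{27/10}). \tag{17}$$

Negating $\mathbf a$ and all labels preserves the dynamics, so it suffices to treat a seed $j$ for the class $+1$. Let $i$ be the example from Definition 1.

As long as $a_j>0$, every $y_k\mathbf w_j^\mathsf T\mathbf x_k$ has derivative $\sum_eg_eK_{ke}\delta^1_{ej}\ge-C\lambda^{9/5}$, and so decreases by at most $o(\lambda)$. Hence $\mathbf w_j^\mathsf T\mathbf x_i\ge c\lambda$. The value $G(\mathbf w_j)$ is a nondecreasing Lipschitz function of these quantities, so it also decreases by at most $o(\lambda)$.

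If $G(\mathbf w_j(0))>0$, the first equation in (17) now shows that $a_j$ increases. If $a_j(0)\ge\|\mathbf w_j(0)\|$, the second gives $a_j^2\ge\|\mathbf w_j\|^2-o(\lambda^2)$. In both cases $a_j\ge c\lambda$, so $a_j$ remains positive on all of $[0,t_\lambda]$. Since $|a_j^2-\|\mathbf w_j\|^2|\le C\lambda^2$, we also have $a_j\ge c\|\mathbf w_j\|$.

Finally, $\mathbf w_j^\mathsf T\mathbf x_i\ge c\lambda$ forces $\sigma^{L-1}_{ej}=1$ for $e\sim i$. Therefore

$$\tfrac{d}{dt}\mathbf w_j^\mathsf T\mathbf x_i\ge g_iK_{ii}a_j-C\lambda^{9/5}\ge c\,\mathbf w_j^\mathsf T\mathbf x_i.$$

It follows that $a_j(t_\lambda)\ge c\lambda^{1-c\kappa_0}\ge\lambda^{1-\kappa}$ for some constant $\kappa>0$. $\square$

### Proof of Lemma 2

Let $H=\lambda^{2/3}$ and $Q^*(t)=\min_{\mathbf s}\max_{t'\le t}Q_{\mathbf s}(t')$. This function is continuous, and $Q^*(0)\le C\lambda<H$. Since $\tilde O(\lambda)<H$ for small $\lambda$, it suffices to prove, uniformly in $t_*\le T_1$, that

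$$Q^*(t_*)\le H\quad\Longrightarrow\quad Q^*(t_*)=\tilde O(\lambda). \tag{18}$$

So suppose that $Q_{\mathbf s}\le H$ on $[0,t_*]$. By Lemma A.3(d), $\int_0^{t_*}\mu\le P$. In Steps 1–3 we fix a neuron $j$ for which $a_j$ has a zero in $[0,t_*]$, and let $\tau$ be the last such zero.

**Step 1: a rough bound before $\tau$.** By (16) and Lemma A.3(c), $\dot{\tilde a}_j\ge-PH$. As $\tilde a_j(\tau)=0$, we get $-H\le\tilde a_j\le PHT$ on $[0,\tau]$. Lemma A.3(b) and Grönwall's inequality then give

$$N_j=\tilde O(H)\qquad\text{on }[0,\tau]. \tag{19}$$

**Step 2: one excursion.** An *excursion* is a connected component of $\{t\in[0,\tau]:a_j(t)\ne0\}$. Fix one, with endpoints $t_0<t_1$, and put $\Delta=\int_{t_0}^{t_1}\mu$. Then $a_j(t_1)=0$, and either $a_j(t_0)=0$ or $t_0=0$. In both cases $N_j(t_0)\le Cc_j(t_0)$. We claim that

$$\max_{[t_0,t_1]}|a_j|\le Pe^{P\Delta}c_j(t_0),\qquad c_j(t_1)\le e^{P\Delta}c_j(t_0). \tag{20}$$

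For this step only, replace $s_j$ by the sign of $a_j$ on the excursion, so that $\tilde a_j\ge0$. This changes the defect by at most $CN_j$, so the defect is still $\tilde O(H)$. We write $\eta$ for nonnegative terms of size $\tilde O(H^2)$. Their integrals over the excursion are at most $\lambda$. Define

$$U^2\triangleq\sum_i\frac{(\tilde w_{ji})_-^2}{K_{ii}}+\sum_{l=2}^{L-1}\ \sum_{(k,k'):\,j\in\{k,k'\}}\big(\tilde W_l[k,k']\big)_-^2,$$

$$m_i\triangleq\sum_{e\sim i}g_e\sigma^{L-1}_{ej},\qquad X\triangleq\sum_im_i(\tilde w_{ji})_-\ge0.$$

We repeatedly use the inequality

$$(uv)_-\le(u)_-|v|+|u|(v)_-. \tag{21}$$

Apply it to the products in (15), with $u$ the weight attached to neuron $j$. Here $(u)_-\le U$ and $|v|\le M_e$. Also $|u|$ and $(v)_-$ are both $\tilde O(H)$, by (19) and Lemma A.3(c). Hence

$$\tilde\delta^l_{ej}\ge\sigma^{L-1}_{ej}\tilde a_j-CM_eU-\eta,\qquad\tilde f^l_{ej}\ge\tilde w_{je}-CM_eU-\eta.$$

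In particular, $(\tilde\delta^l_{ej})_-$ and $(\tilde h^l_{ej})_-$ are at most $PU+\eta$. Insert these bounds into (16). For the middle equation use (21) again, with $u$ the signal at neuron $j$, which is $\tilde O(H)$ by Lemma A.3(a). We obtain

$$\begin{aligned}\dot{\tilde w}_{ji}&\ge K_{ii}m_i\tilde a_j-P\mu U-\eta,\\ \dot{\tilde W}_l[j,k],\ \dot{\tilde W}_l[k,j]&\ge-P\mu U-\eta,\\ \dot{\tilde a}_j&\ge-X-P\mu U-\eta.\end{aligned}$$

Consequently,

$$\tfrac12\tfrac{d}{dt}U^2\le-\tilde a_jX+U(P\mu U+\eta),\qquad\tfrac12\tfrac{d}{dt}\tilde a_j^2\ge-\tilde a_jX-\tilde a_j(P\mu U+\eta). \tag{22}$$

The term $\tilde a_jX$ appears in both inequalities. Up to the error terms, any decrease of $\tilde a_j^2$ therefore costs an equal decrease of $U^2$.

Let $A$ and $B$ be the maxima of $\tilde a_j$ and $U$ on $[t_0,t_1]$. The first inequality in (22) gives

$$B\le(U(t_0)+\lambda)e^{P\Delta}\le Ce^{P\Delta}c_j(t_0).$$

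Now subtract the first inequality from the second, and integrate from a time at which $\tilde a_j=A$ up to $t_1$, where $\tilde a_j=0$. This yields

$$A^2-B^2\le2(A+B)(P\Delta B+\lambda).$$

Hence $A\le B+2(P\Delta B+\lambda)$, which proves the first half of (20). By Lemma A.3(b),

$$c_j(t_1)\le e^{P\Delta}\big(c_j(t_0)+P\Delta A\big)\le e^{P\Delta}\big(1+P\Delta e^{P\Delta}\big)c_j(t_0).$$

Since $1+xe^x\le e^{2x}$ for $x\ge0$, the second half follows.

**Step 3: all excursions.** On the set where $a_j=0$, Lemma A.3(b) gives $\frac{d}{dt}\log c_j\le P\mu$. Across each of the at most countably many excursions, $\log c_j$ increases by at most $P\Delta$. As $\log c_j$ is absolutely continuous, these bounds can be added. At every zero $t\le\tau$ of $a_j$, we get

$$c_j(t)\le c_j(0)\exp\Big(P\int_0^t\mu\Big)=\tilde O(\lambda).$$

The first half of (20) now gives $a_j=\tilde O(\lambda)$ on all of $[0,\tau]$.

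**Step 4: a better assignment.** Reassign every neuron by $s_j=\operatorname{sign}a_j(t_*)$, choosing arbitrarily if $a_j(t_*)=0$. Then $\tilde a_j\ge0$ after the last zero of $a_j$, or throughout if there is no zero. By Step 3, $(\tilde a_j)_-=\tilde O(\lambda)$ on $[0,t_*]$ for all $j$.

Let $Q^\circ$ be the sum of the negative parts of the remaining signed weights. Induction over the layers in (15), using (21), gives

$$(\tilde h^l_{ej})_-\le PQ^\circ,\qquad(\tilde\delta^l_{ej})_-\le PM_eQ^\circ+\tilde O(\lambda).$$

By (16) and (21), $\dot Q^\circ\le P\mu Q^\circ+\tilde O(\lambda)$. Since $Q^\circ(0)\le C\lambda$ and $\int_0^{t_*}\mu\le P$, Grönwall's inequality gives $Q^\circ=\tilde O(\lambda)$ on $[0,t_*]$. This proves (18). $\square$

### Proof of Lemma 3

We apply Lemma A.3 with $H=\tilde O(\lambda)$, as Lemma 2 allows.

**Examples of the other class.** Suppose $y_i=-s_j$. We claim that

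$$h^l_{ej}=\tilde O(\lambda)\ \text{ for }e\sim i,\qquad I_{ji}(T_1)=\tilde O(\lambda). \tag{23}$$

The first bound holds because $h^l_{ej}=(\tilde f^l_{ej})_-$. For the second, let $t$ be a time at which the integrand of $I_{ji}$ is nonzero. By (15), some gate $\sigma^l_{ej}$ with $e\sim i$ equals one, so $\tilde f^l_{ej}\le0$. Lemma A.3(c) gives $\tilde w_{ji}(t)\le\tilde O(\lambda)$, and Lemma A.3(d) gives $I_{ji}(t)=\tilde O(\lambda)$. The function $I_{ji}$ is continuous and is constant after the supremum of such times, which proves (23).

If $s_j\ne s_k$, then every $e$ has $y_e=-s_j$ or $y_e=-s_k$. Integrating (14) and using (23) therefore proves (a).

**Examples of the same class.** Suppose $y_i=s_j$. By (14) and Lemma A.2, $N_j\le C\lambda+P\sum_kI_{jk}$. The terms with $y_k\ne y_i$ are bounded by (23). The other terms have $K_{ik}>0$, so they are bounded by Lemma A.3(d). Thus $\tilde w_{ji}\ge N_j/P-\tilde O(\lambda)$, and Lemma A.3(c) gives

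$$f^l_{ej}\ge N_j/P-\tilde O(\lambda)\qquad\text{for all }l\text{ and }e\sim i. \tag{24}$$

Together with (16) and Lemma A.3(c), this proves (d). It also shows that a gate $\sigma^l_{ej}$ with $e\sim i$ can vanish only when $N_j=\tilde O(\lambda)$.

**Comparison with the linear network.** Let $y_e=y$. By (23) and (24), $\mathbf h^l_e[J^c]=\tilde O(\lambda)$ and $\mathbf h^l_e[J]=\mathbf f^l_e[J]+\tilde O(\lambda)$. Induction on $l$ gives

$$\mathbf h^l_e[J]=\mathbf V_l\cdots\mathbf V_1\mathbf x_e+\tilde O(\lambda).$$

Hence $q_i=\hat q_i+\tilde O(\lambda)$. Also $q_i=\sum_j\tilde a_j\tilde h^{L-1}_{ej}\ge-\tilde O(\lambda)$ for $e\sim i$. This proves (b).

In (13), the gate of neuron $j$ multiplies a quantity of size at most $PN_j$. Replacing the gates in $J$ by one therefore causes an error $\tilde O(\lambda)$. Backward induction gives

$$\big\|y\,\boldsymbol\delta^l_e[J]-(\mathbf V_L\cdots\mathbf V_{l+1})^\mathsf T\big\|\le\tilde O(\lambda)+P\max_m\|\boldsymbol\delta^m_e[J^c]\|.$$

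By (23), the last term has integral $\tilde O(\lambda)$ after multiplication by $g_e$. Moreover, $g_i=-\psi'(\hat q_i)+\tilde O(\lambda)$. So in (14) the examples of class $y$ contribute $-\nabla\hat\ell$ to $\dot{\mathbf V}$, up to an error whose norm has integral $\tilde O(\lambda)$. By (23), the examples of class $-y$ contribute only such an error. This proves (c). $\square$

### Proof of Lemma 4

Fix a class $y$, let $\mathbf w_*$ be its max-margin vector, and put $\gamma=1/\|\mathbf w_*\|$. Sums over $i$ run over this class. We write $\varepsilon$ for any function with $\int_0^{T_1}|\varepsilon|=\tilde O(\lambda)$.

**Step 1: alignment of the layers.** The matrices $\mathbf V_{l+1}^\mathsf T\mathbf V_{l+1}-\mathbf V_l\mathbf V_l^\mathsf T$ have zero derivative in the direction $-\nabla\hat\ell$, and they are initially $O(1)$. By Lemma 3(c), they remain $O(1)$ on $[0,T_1]$. Taking traces, we find a constant $C_0\ge1$ such that

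$$\|\mathbf V_l\|_F\le b\triangleq(\|\mathbf V_L\|^2+C_0)^{1/2}\qquad\text{for all }l.$$

Induction on $l\ge2$ gives

$$\mathbf V_l\cdots\mathbf V_2\mathbf V_2^\mathsf T\cdots\mathbf V_l^\mathsf T=(\mathbf V_l\mathbf V_l^\mathsf T)^{l-1}+O(b^{2l-4}).$$

In the induction step, replace $\mathbf V_l\mathbf V_l^\mathsf T$ by $\mathbf V_{l+1}^\mathsf T\mathbf V_{l+1}+O(1)$, then multiply by $\mathbf V_{l+1}$ on the left and by its transpose on the right. The case $l=L$ yields

$$B\triangleq\|\mathbf V_L\cdots\mathbf V_2\|\ge b^{L-1}(1-C/b^2). \tag{25}$$

**Step 2: margin in terms of norm.** Put

$$\hat g_i=-\psi'(\hat q_i),\quad\hat g=\sum_i\hat g_i,\quad\mathbf v=\sum_i\hat g_i\mathbf x_i,\quad S=\sum_i\hat g_i\hat q_i,\quad\alpha=\psi^{-1}(\hat\ell)\le\min_i\hat q_i.$$

We have $\|\mathbf v\|\ge\gamma\hat g$, because $\mathbf w_*^\mathsf T\mathbf v\ge\hat g$. We also have $-C\le\alpha\le P$, $S\ge\alpha\hat g$ and $S\ge-\tilde O(\lambda)$, using Lemma 3(b). Considering the two signs of $S$ separately gives $S^2/\hat g\ge\alpha S-\tilde O(\lambda)$.

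Each $\hat q_i$ is linear in each layer, so $\langle\mathbf V_l,-\nabla_{\mathbf V_l}\hat\ell\rangle=S$. It follows that $b\dot b=S+\varepsilon$ and $\|\nabla_{\mathbf V_l}\hat\ell\|\ge|S|/b$. For the first layer we have in addition

$$\|\nabla_{\mathbf V_1}\hat\ell\|=B\|\mathbf v\|\ge\gamma B\hat g. \tag{26}$$

The number $-\psi'(\alpha)=1-e^{-\hat\ell}$ lies in $[\hat g/n,\hat g]$, and $\|\nabla\hat\ell\|\le P\hat g$. So Lemma 3(c) gives

$$\dot\alpha\ge\frac{\|\nabla\hat\ell\|^2}{\hat g}-\varepsilon\ge\frac{\gamma BS}{b}+(L-1)\frac{\alpha S}{b^2}-\varepsilon.$$

Using $b\dot b=S+\varepsilon$, then (25) and $S\ge-\tilde O(\lambda)$, we obtain

$$\frac{d}{dt}\frac{\alpha}{b^{L-1}}\ge\frac{\gamma BS}{b^L}-\varepsilon\ge\gamma\Big(1-\frac C{b^2}\Big)\dot b-\varepsilon.$$

Since $b\geq 1$, and $b(0)$ and $\alpha(0)$ are $O(1)$, integration gives

$$\alpha\ge\gamma b^L-Cb^{L-1}\qquad\text{on }[0,T_1]. \tag{27}$$

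**Step 3: upper bound on the norm.** Since $1/\hat\ell\le e^P$, Lemma 3(c) gives

$$\frac{d}{dt}\frac1{\hat\ell}=\frac{\|\nabla\hat\ell\|^2}{\hat\ell^2}+\varepsilon. \tag{28}$$

As $\|\nabla\hat\ell\|\le P\hat g\le P\hat\ell$, we get $1/\hat\ell\le PT$. Hence $\alpha\le\log(1/\hat\ell)\le(1+o(1))\log T$. By (27),

$$b^L\le(1+o(1))\,\|\mathbf w_*\|\log T.$$

Add the contributions of the two classes, using Lemma 3(a) and $\|\mathbf W_l[J,J]\|_F\le b+\sqrt p$. On $[0,T_1]$ this gives

$$\|\boldsymbol\theta\|^2\le(1+o(1))\,L(\beta_+^2+\beta_-^2)(\log T)^{2/L}.$$

The right-hand side is $O(R)$, which is less than $R^2$. Hence $T_1=T$, and (11) gives the claimed bound on the norm.

**Step 4: lower bound on the margin.** By (25), there is a constant $b_0$ such that $B\ge1$ whenever $b\ge b_0-1$. Let $j$ be a seed for $y$. While $b\le b_0$, Lemma 3(b) gives $g_i\ge c$. By Lemmas 1 and 3(d), we then have $\dot{\tilde a}_j\ge\tilde a_j/P$ from time $t_\lambda$ on, for as long as $b\le b_0$. Since $\tilde a_j\le b$, it follows that $b\ge b_0$ at some time no later than $t_\lambda+P\log(1/\lambda)\le T/2$.

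Because $b\dot b\ge-|\varepsilon|$, we have $b\ge b_0-1$ on $[T/2,T]$. There (26) gives $\|\nabla\hat\ell\|\ge\gamma\hat g\ge c\hat\ell$, where the last step uses $\hat q_i\ge-1$. By (28), $1/\hat\ell(T)\ge cT$. So $\hat q_i(T)\ge\log T-C$, and Lemma 3(b) transfers this bound to $q_i(T)$. $\square$

### Proof of Lemma 5

Constants in this proof depend only on the data, $L$ and $p$. Write $r=\|\boldsymbol\theta\|>1$ and $\bar{\boldsymbol\theta}=\boldsymbol\theta/r$. For a vector $\boldsymbol\zeta$, let $\zeta_r=\langle\boldsymbol\zeta,\bar{\boldsymbol\theta}\rangle$ and $\boldsymbol\zeta_\perp=\boldsymbol\zeta-\zeta_r\bar{\boldsymbol\theta}$. Put

$$\alpha=\psi^{-1}(\ell),\qquad\chi=1-e^{-\ell},\qquad g=\sum_ig_i,\qquad q_{\min}=\min_iq_i\ge\alpha.$$

Then $\partial\alpha=-\partial\ell/\chi$. Along the flow, $\dot{\boldsymbol\theta}=\chi\boldsymbol\zeta$ for some $\boldsymbol\zeta\in\partial\alpha$, and $\dot\alpha=\chi\|\boldsymbol\zeta\|^2$.

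**Step 1: approximate homogeneity.** Suppose $\alpha\ge0$. For $q\ge0$, both $\psi(q)$ and $-\psi'(q)$ lie between $e^{-q}/2$ and $e^{-q}$. Hence $q_{\min}\le\alpha+\log2n$ and $g_i/g\le2e^{-(q_i-q_{\min})}$. It follows that $\sum_ig_iq_i=g\,(\alpha+O(1))$. Also $\chi\le g\le\ell$, so $g/\chi=1+O(e^{-\alpha})$.

Each $q_e$ is a polynomial of degree at most $L$, so $\langle\boldsymbol\theta,\nabla q_e\rangle=Lq_e+O(r^{L-1})$. By Lemma A.1, every $\boldsymbol\zeta\in\partial\alpha$ therefore satisfies

$$|r\zeta_r-L\alpha|\le C_1r^{L-1},\qquad\|\boldsymbol\zeta\|\le Cr^{L-1}. \tag{29}$$

**Step 2: a monotone margin.** Define $\Psi\triangleq\alpha/r^L-C_2/r$. By (12), $q_i/r^L=y_iF_{\bar{\boldsymbol\theta}}(\mathbf x_i)+O(1/r)$. We can thus fix $C_2\ge C_1+1$ so large that, for all $r>1$,

$$\Psi<\min_iy_iF_{\bar{\boldsymbol\theta}}(\mathbf x_i)\le\gamma^*. \tag{30}$$

Consider the open region $\Omega=\{r>r_0,\ \Psi>\gamma^*/2\}$. If the constant $r_0$ is large enough, (29) gives $\zeta_r\ge cr^{L-1}$ in $\Omega$. The subgradient of $\Psi$ that corresponds to $\boldsymbol\zeta$ is

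$$\boldsymbol\xi=\frac{\boldsymbol\zeta}{r^L}+\Big(\frac{C_2}{r^2}-\frac{L\alpha}{r^{L+1}}\Big)\bar{\boldsymbol\theta}\in\partial\Psi.$$

It satisfies $\boldsymbol\xi_\perp=\boldsymbol\zeta_\perp/r^L$ and, by (29), $r^{-2}\le\xi_r\le2C_2r^{-2}$. Set $\omega=\chi r^{L-2}$ and $Z=(r^2\|\boldsymbol\xi_\perp\|^2+1/r)^{1/2}$. Along the flow in $\Omega$,

$$\dot r=\chi\zeta_r>0,\qquad\dot\Psi=\chi\langle\boldsymbol\xi,\boldsymbol\zeta\rangle\ge c\,\omega Z^2,\qquad\|\dot{\bar{\boldsymbol\theta}}\|=\frac{\chi\|\boldsymbol\zeta_\perp\|}r\le\omega Z. \tag{31}$$

So a trajectory that enters $\Omega$ stays there. It has $r\to\infty$, because otherwise $\chi$ and $\dot r$ would be bounded away from zero. Since $\frac{d}{dt}\log r\le C\omega$, we get $\int^\infty\omega\,dt=\infty$.

**Step 3: convergence in direction.** Map the annulus $\mathcal U=\{1<\|\mathbf v\|<2\}$ onto $\{r>1\}$ by the semialgebraic diffeomorphism

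$$\Theta(\mathbf v)=(\|\mathbf v\|-1)^{-2}\,\mathbf v/\|\mathbf v\|.$$

The function $\Phi=\gamma^*-\Psi\circ\Theta$ is positive, locally Lipschitz and definable on $\mathcal U$. Extend it by its lower limits on the boundary and by $+\infty$ elsewhere. The extension is lower semicontinuous and definable. Let $\nu$ and $\varphi$ be given by the Kurdyka–Łojasiewicz inequality.

The derivative of $\Theta$ stretches tangential directions by at most $r$, and the radial direction by $2r^{3/2}$. So at points corresponding to $\Omega$, the subgradient $-(D\Theta)^\mathsf T\boldsymbol\xi\in\partial\Phi$ has norm at most $CZ$. Writing $\Phi=\gamma^*-\Psi$ along the trajectory, we obtain

$$\varphi'(\Phi)\,Z\ge c\qquad\text{whenever }\boldsymbol\theta\in\Omega\text{ and }\Phi<\nu. \tag{32}$$

Choose $\nu_1$ small and $r_1$ large. The hypothesis of the lemma then gives $\alpha\ge0$ and $\Psi\ge\gamma^*-\nu_1-C/r_1$. So both conditions in (32) hold at the given time, and by (31) they hold at all later times. Combining (31) and (32),

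$$-\tfrac{d}{dt}\varphi(\Phi)\ge c\,\omega Z\ge c\,\|\dot{\bar{\boldsymbol\theta}}\|.$$

Thus the curve $\bar{\boldsymbol\theta}$ has finite length and converges to some $\bar{\boldsymbol\theta}_\infty$.

Suppose $\Phi$ decreased to a positive limit. Then $\varphi'(\Phi)$ would be bounded, so by (32) $Z$ would be bounded away from zero. By (31) and $\int^\infty\omega=\infty$, this would give $\Psi\to\infty$, contradicting (30). Hence $\Psi\to\gamma^*$, and (30) gives $\min_iy_iF_{\bar{\boldsymbol\theta}_\infty}(\mathbf x_i)=\gamma^*$.

**Step 4: the scale.** We have $\frac{d}{dt}e^\alpha=e^\alpha\chi\|\boldsymbol\zeta\|^2$, where $e^\alpha\chi=e^\alpha/(1+e^\alpha)\in[\frac12,1]$. In $\Omega$ we have $cr^{L-1}\le\|\boldsymbol\zeta\|\le Cr^{L-1}$ and $\alpha\ge cr^L$. Therefore $c\le\frac{d}{dt}e^\alpha\le C\alpha^2$. As $\alpha$ is increasing, integration gives $\alpha/\log t\to1$.

Since $\alpha/r^L\to\gamma^*$, it follows that $\boldsymbol\theta(t)/(\log t)^{1/L}\to(\gamma^*)^{-1/L}\bar{\boldsymbol\theta}_\infty$. By the homogeneity of $F$, this limit is a global minimiser of (7). $\square$

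### Proofs of the corollaries

*Corollary 1.* Apply (12) with $r=(\log t)^{1/L}$. By (8) and continuity, the left-hand sides in (9) converge to the hidden features and the output of $F_{\boldsymbol\theta^*}$. These are read off from (6), using that $\mathbf u_l$ and $\mathbf z_l$ are nonnegative with disjoint supports. $\square$

*Corollary 2.* By (1), $y_iG(\mathbf x_i)>0$ for every $i$. So $\{\mathbf w:yG(\mathbf w)>0\}$ is a nonempty open cone for each class $y$, and each vector in it has a positive inner product with some example of that class. Every neuron is therefore a seed for $y$ with probability at least some $c>0$. Independence and a union bound give the first claim.

For the second claim, fix one example $\mathbf x^{(y)}$ from each class. The two events $\{ya_j>0,\ \mathbf w_j^\mathsf T\mathbf x^{(y)}>0\}$, $y=\pm1$, are disjoint. Each has probability $1/4$ and makes $j$ a seed for $y$. Inclusion–exclusion gives the bound. $\square$

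## C RELATIONSHIP TO NONLINEAR MAX-MARGIN

This section does not use the training dynamics.

**Lemma C.1.** *For orthogonally separable data and $L,p\ge2$, the minimum in (7) equals $L(\beta_+^2+\beta_-^2)$. The minimisers are exactly the pairs of chains.*

*Proof.* The optimality conditions for (5) give coefficients $\pi_i\ge0$ with

$$\bar{\mathbf w}_\pm=\sum_{i:y_i=\pm1}\pi_i\mathbf x_i,\qquad\sum_{i:y_i=\pm1}\pi_i=\|\mathbf w_\pm\|.$$

By (1), $\mathbf w_\pm^\mathsf T\mathbf x_i\le0$ when $y_i=\mp1$. A pair of chains computes $F_{\boldsymbol\theta}(\mathbf x)=\rho(\mathbf w_+^\mathsf T\mathbf x)-\rho(\mathbf w_-^\mathsf T\mathbf x)$, so it is feasible. Its squared norm is $L(\beta_+^2+\beta_-^2)$.

Now let $\boldsymbol\theta$ be any feasible point, and put $\mathbf W_L=\mathbf a^\mathsf T$. In this proof, $\mathbf h_i^l$ denotes the $l$-th hidden activation of $F_{\boldsymbol\theta}$ on $\mathbf x_i$, and $\mathbf h^L_i=F_{\boldsymbol\theta}(\mathbf x_i)$. By feasibility, none of these vanish.

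**The first layer.** Let $\mathbf e_i=\mathbf h^1_i/\|\mathbf h^1_i\|$ and $\mathbf M_\pm=\sum_{i:y_i=\pm1}\pi_i\mathbf e_i\mathbf x_i^\mathsf T$. The inner products of the $\mathbf e_i$ lie in $[0,1]$, so (1) gives

$$\|\mathbf M_\pm\|_F\le\|\bar{\mathbf w}_\pm\|=1,\qquad\langle\mathbf M_+,\mathbf M_-\rangle\le0.$$

In each class, choose an example that minimises $\|\mathbf h_i^1\|$ among those with $\pi_i>0$. Denote the activations of these two examples by $\mathbf h^l_+$ and $\mathbf h^l_-$. Put $A_1=\|\mathbf w_+\|\|\mathbf h^1_+\|$ and $B_1=\|\mathbf w_-\|\|\mathbf h^1_-\|$. Since $\mathbf e_i^\mathsf T\mathbf W_1\mathbf x_i=\|\mathbf h_i^1\|$, we have $\langle\mathbf W_1,\mathbf M_+\rangle\ge A_1$ and $\langle\mathbf W_1,\mathbf M_-\rangle\ge B_1$. Hence

$$A_1^2+B_1^2\le\langle\mathbf W_1,A_1\mathbf M_++B_1\mathbf M_-\rangle\le\|\mathbf W_1\|_F\,(A_1^2+B_1^2)^{1/2}, \tag{33}$$

and so $A_1^2+B_1^2\le\|\mathbf W_1\|_F^2$.

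**The later layers.** For $l\in[L]$, let

$$m_l=\|\mathbf h^l_+\|,\qquad d_l=\min_{\tau\ge0}\|\mathbf h^l_--\tau\mathbf h^l_+\|,$$

and let $\tau_l$ be the unique minimiser. Feasibility gives $m_L\ge1$ and $d_L=|\mathbf h^L_-|\ge1$. The ReLU is positively homogeneous and 1-Lipschitz, so for $2\le l\le L$,

$$m_l\le\|\mathbf W_l\mathbf h^{l-1}_+\|,\qquad d_l\le\|\mathbf h^l_--\tau_{l-1}\mathbf h^l_+\|\le\|\mathbf W_l(\mathbf h^{l-1}_--\tau_{l-1}\mathbf h^{l-1}_+)\|. \tag{34}$$

In particular, all $d_l$ are positive. For $l\le L-1$, define $\mathbf u_l=\mathbf h^l_+/m_l$ and $\mathbf z_l=(\mathbf h^l_--\tau_l\mathbf h^l_+)/d_l$. Hidden activations have nonnegative inner products, so $\tau_l$ is also the unconstrained minimiser. Thus $\mathbf u_l$ and $\mathbf z_l$ are orthonormal. With $A_l=m_l/m_{l-1}$ and $B_l=d_l/d_{l-1}$, eq. (34) gives

$$A_l^2+B_l^2\le\|\mathbf W_l\mathbf u_{l-1}\|^2+\|\mathbf W_l\mathbf z_{l-1}\|^2\le\|\mathbf W_l\|_F^2. \tag{35}$$

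The products telescope:

$$\prod_{l=1}^LA_l=\|\mathbf w_+\|\,m_L\ge\beta_+^L,\qquad\prod_{l=1}^LB_l=\|\mathbf w_-\|\,d_L\,\frac{\|\mathbf h^1_-\|}{d_1}\ge\beta_-^L.$$

The inequality of arithmetic and geometric means now gives $\|\boldsymbol\theta\|^2\ge\sum_l(A_l^2+B_l^2)\ge L(\beta_+^2+\beta_-^2)$.

**The case of equality.** At a minimiser, (33)–(35) are all equalities, and $A_l=\beta_+$ and $B_l=\beta_-$ for all $l$. Also $d_1=\|\mathbf h^1_-\|$, that is, $\tau_1=0$.

Equality in (33) gives $\mathbf W_1=\beta_+\mathbf M_++\beta_-\mathbf M_-$ and $\|\mathbf M_\pm\|_F=1$. Inner products within a class are strictly positive, so the latter forces all $\mathbf e_i$ with $\pi_i>0$ in a class to coincide. Hence $\mathbf M_+=\mathbf u_1\bar{\mathbf w}_+^\mathsf T$ and $\mathbf M_-=\mathbf z_1\bar{\mathbf w}_-^\mathsf T$.

Suppose $\tau_{l-1}=0$ for some $2\le l\le L-1$. Equality in (34) gives $\tau_l=0$. It also shows that the ReLU does not shorten $\mathbf W_l\mathbf h^{l-1}_\pm$, so these vectors equal $\mathbf h^l_\pm$. Therefore $\mathbf W_l\mathbf u_{l-1}=\beta_+\mathbf u_l$ and $\mathbf W_l\mathbf z_{l-1}=\beta_-\mathbf z_l$. By induction this holds in every intermediate layer. In the last layer, the signs of the outputs give $\mathbf W_L\mathbf u_{L-1}=\beta_+$ and $\mathbf W_L\mathbf z_{L-1}=-\beta_-$.

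Equality in (35) shows that $\mathbf W_l$ vanishes on the orthogonal complement of $\mathbf u_{l-1}$ and $\mathbf z_{l-1}$. Finally, $\mathbf u_l$ and $\mathbf z_l=\mathbf h^l_-/d_l$ are nonnegative and orthogonal, so their supports are disjoint. Thus $\boldsymbol\theta$ has the form (6). $\square$
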